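\documentclass[letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Feed}{\mathsf{Feed}}
\newcommand{\BCC}{\mathsf{BCC}}
\newcommand{\Parity}{\mathsf{Parity}^{(\alpha)}}
\newcommand{\Full}{\mathsf{Full}^{(\alpha)}}
\newcommand{\Univ}{\mathsf{Universal}^{(\alpha,\beta)}}
\newcommand{\Prob}[1]{\mathbb{P}\left[\,#1\,\right]}

\begin{document}

\title{A Short Proof for Generalized Group Testing:\\
Random Partitions and Linear Feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Group Testing, a hidden set of at most $k$ out of $n$ elements has to be
identified from the answers to a fixed sequence of queries. Klonowski, Kowalski
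and Paj\k{a}k considered answers that have $\beta$ bits and are controlled by an
adversary whenever a query contains more than $\alpha$ hidden elements. Their
main theorem states that, for a feedback made of a parity bit and a BCC code,
$k^2/(\alpha\beta)$ queries suffice up to a polylogarithmic factor. We give a
self-contained proof of about one page. The queries are the blocks of independent
random partitions. The analysis uses one lemma of linear algebra and union
bounds, and it is the same for all values of the parameters. It gives
$O\big(\frac{k^2}{\alpha\beta}\log n\log\frac{en}{k}\big)$ queries for every
capacity $\alpha\le k$, which slightly strengthens the original statement. The
bounds for the binary and the full feedback, and a randomized counterpart, come
out of the same argument.
\end{abstract}

\section{Introduction}

Group Testing goes back to Dorfman~\cite{Dorfman}. A set $K$ of at most $k$
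elements is hidden in a universe $N$ of size $n$. A query is a set
$Q\subseteq N$, and its answer is the value of a known feedback function on
$Q\cap K$. One looks for a short sequence of queries, chosen in advance, whose
answers determine $K$. Klonowski, Kowalski and Paj\k{a}k~\cite{KKP} classified
feedback functions by two parameters:
\begin{description}
\item[\emph{Capacity} $\alpha$:] the largest size of $Q\cap K$ for which the
answer is reliable. For larger intersections an adversary supplies the input of
the feedback function.
\item[\emph{Expressiveness} $\beta$:] the length of an answer in bits.
\end{description}

Their main result~\cite[Theorem~3]{KKP} is an upper bound that is inversely
proportional to both parameters. Its proof joins two constructions, one for
pairs of candidate sets that differ in many elements and one for pairs that
differ in few. Small $\alpha$ and small $\beta$ are treated separately.

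Can one argument cover all these situations? We show that it can. Split $N$ at
random into $O(k/\alpha)$ blocks, take an element $x$ on which two candidate sets
differ, and look only at the block of $x$. This block tells the two sets apart
unless it exceeds the capacity or the contribution of $x$ to the answer is
cancelled by other elements. Each of these events has exponentially small
probability, however large or small the difference of the two sets is.

\paragraph{Document structure}
Section~\ref{sec:model} recalls the model and states the results.
Section~\ref{sec:related} compares the proof with earlier work and names the
sources of its ingredients. The proof is in Section~\ref{sec:upper}, and
Section~\ref{sec:future} has closing remarks. Two standard observations are
verified in the appendix.

\section{The framework and our contribution}
\label{sec:model}

The model is that of~\cite{KKP}. Throughout, $n\ge2$, $k$, $\alpha$ and $\beta$
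are integers with $1\le\alpha\le k\le n$ and
$1\le\beta\le\bar\alpha$, where
$\bar\alpha=\big\lceil\log\sum_{i\le\alpha}\binom ni\big\rceil=O(\alpha\log n)$.
We write $\log$ for the binary logarithm. Bit strings are vectors over $\F_2$, so
their sum is the bitwise XOR.

\paragraph{Specification of the problem}

\begin{definition}
\label{def:model}
Let $\Feed$ be a function on the subsets of $N$ of size at most $\alpha$, and let
$K$ be the hidden set. If $|Q\cap K|\le\alpha$, the answer to a query $Q$ is
$\Feed(Q\cap K)$. Otherwise the \emph{$\alpha$-Malicious Adversary}, who knows
$K$ and all the queries, picks any value of $\Feed$ as the answer. A sequence of
queries \emph{solves $(n,k)$-Group-Testing} if no sequence of answers can arise
from two different hidden sets of size at most $k$.\footnote{This is the
requirement stated in the introduction of~\cite{KKP}. The formula in
Definition~1(6) there has $\alpha$ in place of $k$, which is a weaker
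requirement.} The number of queries is its \emph{query complexity}.
\end{definition}

A query $Q$ \emph{distinguishes} sets $K_1$ and $K_2$ if both $Q\cap K_1$ and
$Q\cap K_2$ have at most $\alpha$ elements and
$\Feed(Q\cap K_1)\ne\Feed(Q\cap K_2)$. As in~\cite{KKP}, this notion removes the
adversary from the analysis.

\begin{proposition}
\label{prop:criterion}
A sequence of queries solves $(n,k)$-Group-Testing under the $\alpha$-Malicious
Adversary if every two different sets of size at most $k$ are distinguished by
one of its queries.
\end{proposition}

\paragraph{Feedback functions}
An \emph{$[n,b,\gamma]$-BCC code}~\cite{CHLM} assigns a vector
$\BCC(x)\in\F_2^b$ to each $x\in N$, in such a way that different subsets of $N$
of size at most $\gamma$ have different sums. For $\gamma=0$ there is no
condition.

\begin{definition}[\cite{KKP}]
\label{def:feedbacks}
For $X\subseteq N$ with $|X|\le\alpha$, let
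\[
\Parity(X)=|X|\bmod 2,\qquad \Full(X)=X,\qquad
\Univ(X)=\Big(|X|\bmod 2,\ \sum_{x\in X}\BCC(x)\Big).
\]
Here $\BCC$ is any $[n,\beta-1,\gamma]$-BCC code that satisfies, for a fixed
constant $c>0$,
\begin{equation}
\label{eq:gamma}
\gamma\ \ge\ \left\lfloor\frac{\beta-1}{c\log n}\right\rfloor .
\end{equation}
\end{definition}

In~\cite{KKP} the denominator in~\eqref{eq:gamma} is $c\log(n/k)$ in the
definition and $c\log n$ in the proof. Our inequality allows both choices. The
proof will use only the following property of these feedbacks.

\begin{definition}
\label{def:linear}
Give each $x\in N$ a \emph{label} $\phi(x)$ in a vector space over $\F_2$, and
put $\phi(X)=\sum_{x\in X}\phi(x)$ for every $X\subseteq N$. The labels are
\emph{$r$-independent} if $\phi(X)\ne0$ whenever $1\le|X|\le r$. Equivalently,
the labels of any $r$ or fewer distinct elements are linearly independent. The
restriction of $X\mapsto\phi(X)$ to sets of size at most $\alpha$ is then called
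an \emph{$r$-independent linear feedback} of capacity $\alpha$.
\end{definition}

\subsection{Technical results}

\paragraph{Linear feedback}
All our bounds are instances of one statement.

\begin{theorem}
\label{thm:linear}
Let $r$ be an integer with $1\le r\le\alpha$. For every $r$-independent linear
feedback of capacity $\alpha$, some sequence of at most
\[
184\,\frac{k^2}{\alpha r}\,\ln\frac{en}{k}
\]
queries solves $(n,k)$-Group-Testing under the $\alpha$-Malicious Adversary.
\end{theorem}

\paragraph{Binary and full feedback}
The extreme values $r=1$ and $r=\alpha$ recover Theorems~1 and~2 of~\cite{KKP}.

\begin{corollary}
\label{cor:extreme}
Under the $\alpha$-Malicious Adversary, $(n,k)$-Group-Testing can be solved with
$O\big(\frac{k^2}{\alpha}\log\frac{en}{k}\big)$ queries for $\Parity$, and with
$O\big(\min\big\{\frac n\alpha,\frac{k^2}{\alpha^2}\log\frac{en}{k}\big\}\big)$
queries for $\Full$.
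\end{corollary}

\paragraph{General feedback}
The value $r=\min\{\alpha,2\gamma+1\}$ gives the main theorem of~\cite{KKP} in
the following form.

\begin{theorem}
\label{thm:main}
For the feedback $\Univ$ and the $\alpha$-Malicious Adversary,
$(n,k)$-Group-Testing has a deterministic solution with query complexity
\[
O\left(\min\left\{
\frac{k^2}{\alpha\beta}\Big(\frac\beta\alpha+\log n\Big),\ \frac{k^2}{\alpha}
\right\}\cdot\log\frac{en}{k}\right).
\]
In particular, $O\big(\frac{k^2}{\alpha\beta}\log^2 n\big)$ queries suffice for
all $\alpha$ and $\beta$.
\end{theorem}

Theorem~3 of~\cite{KKP} asserts the first bound in the minimum for
$\alpha>18\log k$, with $\log n$ in place of $\log\frac{en}{k}$, and the second
bound for the remaining $\alpha$.\footnote{As usual, the factor $\log(n/k)$ in
the statements of~\cite{KKP} is understood to be at least a constant, since it
vanishes at $k=n$. The proofs there use
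$\log(4n/k)=\Theta(\log(en/k))$.} Theorem~\ref{thm:main} contains both
assertions. Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Feedback & $r$ & Bound in~\cite{KKP} & Bound proved here\\
\midrule
$\Parity$ & $1$ & $O\big((k+\frac{k^2}{\alpha})L\big)$
 & $O\big(\frac{k^2}{\alpha}L\big)$\\
\midrule
$\Full$ & $\alpha$
 & $O\big(\min\{\frac n\alpha,\frac{k^2}{\alpha^2}\log n\}\big)$
 & $O\big(\min\{\frac n\alpha,\frac{k^2}{\alpha^2}L\}\big)$\\
\midrule
$\Univ$ & $\min\{\alpha,2\gamma+1\}$
 & $O\big(\frac{k^2}{\alpha\beta}\log^2 n\big)$
 & $O\big(\frac{k^2}{\alpha\beta}L\log n\big)$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Query complexity under the $\alpha$-Malicious Adversary, with
$L=\log(en/k)$. The last two bounds quoted from~\cite{KKP} assume
$\alpha>18\log k$. The last column holds for every $\alpha\le k$.}
\end{table}

\section{Previous and related work}
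\label{sec:related}

\paragraph{The original proof}
The only earlier proof of the main theorem that we know is the one
in~\cite{KKP}. It fixes a threshold
$\beta'=\min\{\alpha,\lfloor(\beta-1)/(c\log n)\rfloor\}$. Sets that differ in at
least $\beta'$ elements are separated by the parity bit. This takes a binomial
estimate with three cases (Lemma~1 there), a separate construction for small
hidden sets (Lemma~2), and a concatenation over dyadic sizes of the hidden set
(Lemma~3). Sets that differ in fewer elements are separated by the BCC code. This
takes a further random family, analyzed by Chernoff bounds and a union bound over
hidden sets and subsequences of queries (Lemma~4).

We keep three things from~\cite{KKP}: Proposition~\ref{prop:criterion}, random
queries of density $\Theta(\alpha/k)$, and the union bound over pairs of sets.
The four lemmas and the threshold are not needed. This also avoids a restriction
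in the arXiv version of that proof. Its Lemma~3 is stated for a threshold
$\delta\le\max\{k/\alpha,1\}$ and has an additive cost of $k\log(n/k)$ queries,
but it is applied with $\delta=\beta'$, which can be as large as $\alpha$. As
written, that step gives the claimed length when $\alpha\beta'=O(k)$. The proof
below covers the whole range.

\paragraph{Selectors and capped feedback}
De Bonis~\cite{DeBonis} studied selectors for channels that accept several
simultaneous transmissions. Kowalski and Paj\k{a}k~\cite{KP} treated the feedback
$\min\{|Q\cap K|,\alpha\}$ by means of selectors under interference. They
obtained $\min\{k^2/\alpha^2,n/\alpha\}+k$ queries up to polylogarithmic factors,
with polynomial-time construction and decoding. Both papers concatenate selectors
for dyadic set sizes, and both concern feedbacks other than $\Univ$.

\paragraph{Hashing and linear sketches}
Querying all blocks of several partitions is the way Kautz and
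Singleton~\cite{KS} turn a $q$-ary code into a binary one. Storing an XOR for
each block of a random partition is the principle of invertible Bloom lookup
tables~\cite{GM} and of the sketch in~\cite{HPW}. Such sketches are combined with
BCH codes in~\cite{BKW}.

\paragraph{Sampling in two stages}
The proof of Lemma~\ref{lem:cancel} samples at rate $p$ by sampling at rate $2p$
and then tossing fair coins. This is a standard device. In coding theory it
expresses the binary symmetric channel as a degraded erasure channel,
see~\cite{RU}. It is also standard that a uniformly random subset sum over $\F_2$
is uniform on the span, and the lemma itself may well be folklore. Our
contribution is the observation that this lemma, applied to one block of a random
partition, gives the whole theorem.

\section{Upper bounds}
\label{sec:upper}

\subsection{Random partitions -- Linear feedback}

We first bound the probability that the label of a given element is cancelled
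(Lemma~\ref{lem:cancel}), and then prove Theorem~\ref{thm:linear}.

\paragraph{Notation and tools}
The symmetric difference of sets $A$ and $B$ is denoted by $A\triangle B$. We
need the usual estimate for binomial coefficients.

\begin{fact}
\label{fact:binom}
For integers $1\le b\le a$ we have
$\binom ab\le\sum_{i=0}^{b}\binom ai\le(ea/b)^b$.
\end{fact}

\paragraph{Main technical tool}
The bound in the following lemma does not depend on the size of $D$.

\begin{lemma}
\label{lem:cancel}
Let the labels $\phi$ be $r$-independent, and let $x\in D\subseteq N$. Let $Q$ be
a random set that contains $x$ and contains each other element of $N$
independently with probability $p\le1/2$. Then
\[
\Prob{\phi(Q\cap D)=0}\le 2^{-r}.
\]
\end{lemma}

\begin{proof}
Put each element of $D\setminus\{x\}$ into a set $R$ independently with
probability $2p$, and let $S$ be a uniformly random subset of $R$. Then
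$S\cup\{x\}$ has the same distribution as $Q\cap D$, so we have to bound the
probability that $\phi(S)=\phi(x)$.

Condition on $R$. Let $V$ be the span of the labels of $R$, and choose
$B\subseteq R$ whose labels form a basis of $V$. The vector $\phi(S\cap B)$ is
uniform on $V$ and independent of $\phi(S\setminus B)\in V$, so $\phi(S)$ is
uniform on $V$. If $\phi(x)\notin V$, the probability is $0$. If $\phi(x)\in V$,
the labels of the $|B|+1$ elements of $B\cup\{x\}$ are linearly dependent. Hence
$|B|\ge r$, and the probability is $1/|V|=2^{-|B|}\le2^{-r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{The queries.} Let
\[
q=\left\lceil\frac{22k}{\alpha}\right\rceil,\qquad
w=\left\lceil\frac{7k}{r}\ln\frac{en}{k}\right\rceil .
\]
Partition $N$ by placing each element, independently and uniformly, in one of $q$
blocks. Do this $w$ times independently and query all the blocks. Since
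$r\le\alpha\le k\le n$, the number of queries is
$qw\le\frac{23k}{\alpha}\cdot\frac{8k}{r}\ln\frac{en}{k}$, as required.

\smallskip\noindent
\emph{One pair and one partition.} Fix different sets $K_1,K_2$ of size at most
$k$, and fix an element $x$ of $D=K_1\triangle K_2$. Let $Q$ be the block that
contains $x$. Every other element lies in $Q$ independently with probability
$1/q\le1/2$. Over $\F_2$ we have
\[
\phi(Q\cap K_1)+\phi(Q\cap K_2)=\phi(Q\cap D).
\]
Therefore $Q$ distinguishes $K_1$ and $K_2$ unless one of two events occurs:
\begin{enumerate}
\item[(a)] $\phi(Q\cap D)=0$;
\item[(b)] $Q$ contains at least $\alpha$ elements of
$(K_1\cup K_2)\setminus\{x\}$.
\end{enumerate}
By Lemma~\ref{lem:cancel}, event (a) has probability at most $2^{-r}$. By the
union bound and Fact~\ref{fact:binom}, event (b) has probability at most
\[
\binom{2k}{\alpha}q^{-\alpha}\le\Big(\frac{2ek}{\alpha q}\Big)^{\alpha}
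\le\Big(\frac{e}{11}\Big)^{\alpha}\le4^{-\alpha}\le4^{-r}.
\]
So the partition fails to distinguish the pair with probability at most
$2^{-r}+4^{-r}\le(3/4)^r$.

\smallskip\noindent
\emph{All pairs.} By Fact~\ref{fact:binom} there are at most $(en/k)^{2k}$ pairs.
The partitions are independent and $7\ln(4/3)>2$. Hence the probability that some
pair is distinguished by no query is at most
\begin{equation}
\label{eq:union}
\Big(\frac{en}{k}\Big)^{2k}\Big(\frac34\Big)^{rw}
\le\Big(\frac{en}{k}\Big)^{(2-7\ln(4/3))k}<1 .
\end{equation}
Thus some choice of the partitions distinguishes all pairs, and
Proposition~\ref{prop:criterion} applies.
\end{proof}

\subsection{Extreme expressiveness -- Binary and full feedback}

\begin{proof}[Proof of Corollary~\ref{cor:extreme}]
For $\Parity$, apply Theorem~\ref{thm:linear} with the labels
$\phi(x)=1\in\F_2$ and $r=1$. For $\Full$, label the elements by the standard
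basis of $\F_2^n$. Then $\phi(X)$ is the indicator vector of $X$, and the theorem
applies with $r=\alpha$. Alternatively, $\Full$ reveals $K$ if we query the
$\lceil n/\alpha\rceil$ blocks of a partition of $N$ into sets of size at most
$\alpha$.
\end{proof}

\subsection{General feedback}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The feedback $\Univ$ is linear, with labels $\phi(x)=(1,\BCC(x))$. These labels
are $(2\gamma+1)$-independent. Indeed, suppose that $X\ne\emptyset$ and
$\phi(X)=0$. The first coordinate shows that $|X|$ is even. Split $X$ into two
halves of equal size. They are different sets with the same BCC sum, so each has
more than $\gamma$ elements, and $|X|\ge2\gamma+2$.

Apply Theorem~\ref{thm:linear} with $r=\min\{\alpha,2\gamma+1\}$.
By~\eqref{eq:gamma} we have
$\beta<1+(\gamma+1)c\log n\le(2\gamma+1)(c+1)\log n$. Hence
\[
\frac1r\le\frac1\alpha+\frac{(c+1)\log n}{\beta}
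=\frac1\beta\Big(\frac\beta\alpha+(c+1)\log n\Big),
\qquad\text{and also}\qquad \frac1r\le1 .
\]
These two inequalities give the two terms of the minimum. The last assertion of
the theorem follows from $\beta/\alpha=O(\log n)$.
\end{proof}

\paragraph{Randomized counterpart}
The distribution of the queries depends on the code only through $\gamma$, so
they can be sampled without knowing any codeword. This gives an explicit
randomized algorithm for $\Univ$, which was left open
in~\cite[Section~4.3]{KKP}.

\begin{corollary}
Fix the feedback $\Univ$ and $\varepsilon\in(0,1)$, and let $r,q,w$ be as above.
With probability at least $1-\varepsilon$, the blocks of
$w+\lceil\frac4r\ln\frac1\varepsilon\rceil$ independent random partitions into
$q$ blocks solve $(n,k)$-Group-Testing under the $\alpha$-Malicious Adversary.
\end{corollary}

\begin{proof}
The additional partitions multiply the bound~\eqref{eq:union} by at most
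$(3/4)^{4\ln(1/\varepsilon)}\le\varepsilon$.
\end{proof}

If the feedback is also to be explicit, one can use the classical BCH syndromes,
see~\cite[Section~6]{DORS}. They form an
$[n,\gamma\lceil\log(n+1)\rceil,\gamma]$-BCC code, which is enough
for~\eqref{eq:gamma} with $c=2$.

\section{Discussion and open directions}
\label{sec:future}

\paragraph{The role of partitions}
If two sets differ in a single element, then $q$ independent queries of density
$1/q$ all miss that element with constant probability. A partition costs the same
number of queries and never misses it. This is why one estimate, exponentially
small in $r$, holds for all pairs of sets.

\paragraph{Sparsity}
Each element belongs to exactly $w=O\big(\frac kr\log\frac{en}{k}\big)$ queries,
one from each partition. For $r=1$ this is the bound noted
in~\cite[Section~7]{KKP} for the binary feedback.

\paragraph{Optimality and efficiency}
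We do not claim that the bound of Theorem~\ref{thm:main} is optimal. Like the
original, it is existential and comes without an efficient decoder. It would be
interesting to reach the same bound with queries that are constructed
deterministically, and decoded, in polynomial time.

\appendix
\section{Auxiliary tools}

\subsection{Proof of Proposition~\ref{prop:criterion}}
Suppose that $Q$ distinguishes $K_1$ and $K_2$. Neither intersection exceeds the
capacity, so the answer to $Q$ under the hidden set $K_i$ is $\Feed(Q\cap K_i)$,
whatever the adversary does. These two values differ, so no sequence of answers
can arise from both sets. \qed

\subsection{Proof of Fact~\ref{fact:binom}}
The first inequality is trivial. For the second, $b/a\le1$ gives
\[
\Big(\frac ba\Big)^b\sum_{i=0}^{b}\binom ai
\le\sum_{i=0}^{a}\binom ai\Big(\frac ba\Big)^i
=\Big(1+\frac ba\Big)^a\le e^b ,
\]
and it remains to multiply by $(a/b)^b$. \qed

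\end{document}
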